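# Learning Graphs with Many Hubs: Small Separators from Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the graph of a pairwise Markov random field on $p$ finite-valued variables, with no bound on the number or the degrees of its hubs. The potentials are unknown. We assume that edge strengths lie between two positive constants, that single-node marginals are bounded below, and that the Ising ferromagnet with slightly larger edge strengths has all its correlations bounded away from one. We prove that every pair of nodes then has an approximate separator of bounded size. Consequently, $O(\log p)$ samples and polynomial time suffice for exact recovery, even if a small constant fraction of the observations of each variable is adversarially corrupted. For every graph family closed under subgraphs and disjoint unions, this locates the edge strength at which logarithmic sample complexity ends. On Chung–Lu power-law graphs the threshold is the ferromagnetic critical point, beyond which ferromagnets require stretched-exponentially many samples.

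## 1. Introduction

Graphical model selection asks for the graph of a Markov random field, given samples from it. For bounded degrees and edge weights, $O(\log p)$ samples and polynomial time suffice. This was shown for Ising models under incoherence conditions by Ravikumar et al. (2010), and without them by Bresler et al. (2008), Bresler (2015) and Vuffray et al. (2016). Hamilton et al. (2017), Klivans & Meka (2017) and Wu et al. (2019) give fast algorithms for general alphabets. The best general bounds are exponential in the total weight at a node, so a single hub makes them very large. Gaitonde & Mossel (2024) and Chandrasekaran & Klivans (2025) avoid this dependence for dense random models with weak edges, using polynomially many samples.

Tandon & Ravikumar (2014), motivated by power-law graphs, asked whether hubs really are an obstacle. They detect unstable neighborhood estimates and discard them. Under incoherence and an assumption on the regularization path, this replaces the maximum degree by the *critical degree*, $\max_{uv\in E}\min\{d(u),d(v)\}$. An edge between two hubs remains out of reach, and in a power-law graph the critical degree is still a power of $p$.

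In the other direction, Santhanam & Wainwright (2012) and Shanmugam et al. (2014) derive lower bounds from pairs of variables that almost always agree. We call such a pair *locked*. Shanmugam et al. show that many short paths cause locking, and name Chung–Lu graphs as a case for further study.

In this paper we show that, for edge strengths of constant order and nondegenerate marginals, locking is the only worst-case obstacle, up to an arbitrarily small change of temperature. Our main result is structural. Suppose that two nodes are not locked in the ferromagnet whose edges are slightly stronger than those of the model. Then conditioning on a *bounded* number of other nodes removes almost all of their indirect interaction. Both nodes may be hubs, every exact separator between them may be huge, and the model may have long-range order.

For intuition, recall that a ferromagnetic correlation is the probability that two nodes are connected in a random subgraph. If this connection rests on many edges of small influence, it has a sharp threshold, and strengthening the edges slightly locks the pair. A pair that stays unlocked must therefore communicate through a few influential edges. Their endpoints form the separator.

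The closest earlier work uses approximate separators in conditional independence tests. Anandkumar et al. (2012) obtain them by assuming both that a few nodes cut all short paths and that correlations decay. Wu et al. (2013) take their existence as a definition and verify it in several classes. Our first algorithm is a variant of their test and of that of Bresler et al. (2008). What is new is the existence of the separators under a condition that is essentially necessary. The proof combines the principle that coarse thresholds come from few coordinates (Kahn et al., 1988; Friedgut, 1998; Graham & Grimmett, 2011) with a version of the inequality of Ding et al. (2023).

Overall, we obtain a robust estimator whose sample size does not depend on any degree, a sharp learnability threshold for general graph families, and the location of that threshold for power-law graphs. The constants are large. The exponent of the running time depends on them, except for zero-field ferromagnets, where the time is $O(p^3\log p)$.

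## 2. Notation and Preliminaries

Let $G=(V,E)$ have $p$ nodes, and let $\mathcal X$ be an alphabet of size $q\ge2$ containing a symbol $1$. We consider
$$
\mathbb P(x)\propto\exp\Big\{\sum_{u\in V}\theta_u(x_u)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big\},\qquad x\in\mathcal X^V, \tag{1}
$$
with real-valued potentials, and put $\theta_{uv}=0$ for non-edges. For $f:\mathcal X^2\to\mathbb R$, define the seminorm
$$
\|f\|_\times=\tfrac14\max_{a,a',b,b'}\big[f(a,b)+f(a',b')-f(a,b')-f(a',b)\big].
$$
It ignores terms that depend on only one argument, and $\|f\|_\times\le\|f\|_\infty$. The *strength* of a pair is $s_{uv}=\|\theta_{uv}\|_\times$. For an Ising model this is the absolute value of the coupling.

We write $\langle\cdot\rangle_{s,h}$ for expectation in the ferromagnet on $\sigma\in\{-1,1\}^V$ with weight $\exp\{\sum s_{uv}\sigma_u\sigma_v+\sum h_u\sigma_u\}$, and omit $h$ when it is zero. Our conditions involve constants $0<\alpha\le\beta$, $\gamma\in(0,1]$ and $\delta\in(0,1/2]$.

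**(A1)** $\alpha\le s_{uv}\le\beta$ for every $uv\in E$.

**(A2)** $\mathbb P(X_u=a)\ge\delta$ for every $u\in V$ and $a\in\mathcal X$.

**(A3)** $\langle\sigma_u\sigma_v\rangle_{(1+\gamma)s}\le1-\delta$ for all distinct $u,v\in V$.

Condition (A2) implies $q\le1/\delta$, and it is automatic for zero-field Ising models.

A data set is *$\xi$-corrupted* if it is obtained from $n$ i.i.d. samples by changing at most $\xi n$ observations of each variable. The changes may depend on all the data and may touch every sample.

### 2.1. Random-cluster measures

The random-cluster measure $\phi_s$ gives a set $\omega\subseteq E$ of open edges a probability proportional to $2^{c(\omega)}\prod_{e\in\omega}(e^{2s_e}-1)$. Here $c(\omega)$ counts the components of $(V,\omega)$. We use the following standard facts (Grimmett, 2006).

**(F1)** Giving the components independent uniform signs produces the zero-field ferromagnet. In particular, $\langle\sigma_u\sigma_v\rangle_s=\phi_s(u\leftrightarrow v)$.

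**(F2)** The measure $\phi_s$ satisfies the FKG lattice condition and is stochastically increasing in $s$. Conditioning an edge to be closed is the same as deleting it.

**(F3)** Given all other edges, $e$ is open with probability between $\tanh s_e$ and $1-e^{-2s_e}$.

We also need the following theorem.

**Theorem 1** (Sharp thresholds; Graham & Grimmett, 2011, Theorem 5.1 at parameter $1/2$)**.** *There is an absolute constant $c_0>0$ with the following property. Let $\mu$ be a strictly positive probability measure on a finite cube $\{0,1\}^F$ satisfying the FKG lattice condition. Let $A$ be a nontrivial increasing event, and put $I(e)=\mu(A\mid\omega_e=1)-\mu(A\mid\omega_e=0)$. Then*
$$
\sum_{e}\operatorname{Cov}_\mu(\mathbf 1_A,\omega_e)\ \ge\ c_0\Big(\min_e\operatorname{Var}_\mu\omega_e\Big)\,\mu(A)(1-\mu(A))\,\log\frac1{2\max_eI(e)}.
$$

## 3. Our Algorithm

We estimate each interaction after conditioning on a small set of nodes. Following the idea of Tandon & Ravikumar (2014), we use instability to recognize unreliable estimates. Here instability is measured by enlarging the conditioning set. Proofs not given in the text are in the appendices.

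### 3.1. Stability Measure

For $W\subseteq V\setminus\{u,v\}$, let
$$
L^W_{uv}(a,b)=\log\mathbb P(X_u=a,\,X_v=b,\,X_W=\mathbf 1),\qquad J_{uv}(W)=\|L^W_{uv}\|_\times .
$$
Define $\widehat L^W_{uv}$ and $\widehat J_{uv}(W)$ in the same way from empirical frequencies. If a required frequency is zero, our algorithms may return anything. For an integer $k$, the stability measure is
$$
\widehat{\mathcal M}_{uv}(W)=\max_{|W'|\le k}\big\|\widehat L^{W\cup W'}_{uv}-\widehat L^W_{uv}\big\|_\times . \tag{2}
$$
Conditioning sets always exclude $u$ and $v$.

A hub may be nearly determined by its whole neighborhood. The next proposition shows that a few variables cannot determine it.

**Proposition 1** (Small patterns are likely)**.** *Under (A2) and (A3), $\mathbb P(X_U=x_U)\ge(\delta/2)^{|U|^2}$ for every $U$ and $x_U$.*

**Proposition 2** (Concentration)**.** *Assume (A2) and (A3). Let $\epsilon,\zeta\in(0,1]$, let $m\ge0$ be an integer, and put $\pi=(\delta/2)^{(m+2)^2}$. Suppose that the data are $\xi$-corrupted, with*
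$$
n\ge\frac{48}{\pi\epsilon^2}\log\frac{2q^2p^{m+2}}{\zeta},\qquad \xi\le\frac{\pi\epsilon}{4(m+2)} .
$$
*With probability at least $1-\zeta$, we have $\|\widehat L^W_{uv}-L^W_{uv}\|_\infty\le\epsilon$ for all $u\neq v$ and all $|W|\le m$.*

*Proof.* There are at most $q^2p^{m+2}$ relevant events, each of probability at least $\pi$. By the Chernoff and union bounds, with probability at least $1-\zeta$ all their uncorrupted frequencies have relative error at most $\epsilon/4$. Corruption changes each frequency by at most $(m+2)\xi\le\pi\epsilon/4$. Finally, $|\log(1\pm\epsilon/2)|\le\epsilon$. ∎

### 3.2. Behavior of the Stability Measure

For $\epsilon>0$, set
$$
\Lambda=\log\frac1{\delta\tanh\epsilon},\qquad b_0=e^{-4\beta}\tanh\alpha,\qquad
k=\left\lceil\frac{\Lambda}{\tanh\alpha}\exp\Big(\frac{2\Lambda}{c_0b_0\gamma}\Big)\right\rceil . \tag{3}
$$
The number $k$ depends neither on $p$ nor on the graph. The following is our main structural result.

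**Theorem 2** (Small separators)**.** *Assume (A1), and let $u\ne v$ satisfy $\langle\sigma_u\sigma_v\rangle_{(1+\gamma)s}\le1-\delta$. There is a set $S\subseteq V\setminus\{u,v\}$ with $|S|\le k$ such that, for every $W$ with $S\subseteq W\subseteq V\setminus\{u,v\}$ and every $x_W$,*
$$
\big\|\log\mathbb P(X_u=\cdot\,,X_v=\cdot\mid X_W=x_W)-\theta_{uv}\big\|_\times\le\epsilon .
$$

The conclusion holds for every superset of $S$. This is what turns stability into a certificate of accuracy.

**Proposition 3** (Stable estimates exist and are correct)**.** *Assume (A1) and (A3), and suppose that $\|\widehat L^W_{uv}-L^W_{uv}\|_\infty\le\epsilon$ for all $|W|\le2k$. Then some $S$ with $|S|\le k$ has $\widehat{\mathcal M}_{uv}(S)\le4\epsilon$. Moreover, every $W$ with $|W|\le k$ satisfies*
$$
\|\widehat L^W_{uv}-\theta_{uv}\|_\times\le\widehat{\mathcal M}_{uv}(W)+2\epsilon .
$$

*Proof.* Take $S$ from Theorem 2. For each $|W'|\le k$, the estimate $\widehat L_{uv}^{S\cup W'}$ is within $2\epsilon$ of $\theta_{uv}$ in $\|\cdot\|_\times$. This gives the first claim. For the second, take $W'=S$ in (2). ∎

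> **Algorithm 1.** Estimating the graph from stable conditioning sets.
>
> **Input:** the data, $\alpha$ and $k$.
>
> For each pair $u,v$, choose $W$ minimizing $\widehat{\mathcal M}_{uv}(W)$ subject to $|W|\le k$, and set $\widehat\theta_{uv}=\widehat L^W_{uv}$.
>
> **Output:** $\widehat E=\{uv:\|\widehat\theta_{uv}\|_\times>\alpha/2\}$.

**Theorem 3** (Guarantee for Algorithm 1)**.** *Let $0<\epsilon\le\min\{1,\alpha/13\}$, and let $k$ be given by (3). There are $C,\xi>0$, depending only on $\alpha,\beta,\gamma,\delta,\epsilon$, with the following property. For every model satisfying (A1)–(A3), and any $\xi$-corruption of $n\ge C\log(p/\zeta)$ samples, with probability at least $1-\zeta$,*
$$
\widehat E=E\qquad\text{and}\qquad\max_{u\ne v}\|\widehat\theta_{uv}-\theta_{uv}\|_\times\le6\epsilon .
$$
*The running time is $O(np^{2k+2})$.*

*Proof.* Apply Proposition 2 with $m=2k$, and then Proposition 3. The edge set is correct because $6\epsilon<\alpha/2$. ∎

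With the other parameters fixed, $C$ is exponential in a power of $1/\delta$. On bounded-degree graphs, regression methods have much better constants.

### 3.3. A Greedy Search for Ferromagnets

For ferromagnets, a good conditioning set can be built one node at a time. Greedy conditioning on plus spins was used by Bresler et al. (2019), with a different objective and for bounded degrees. Put
$$
\varrho=(\delta/2)^2,\qquad\kappa=(\varrho^k\epsilon/k)^2 .
$$

**Proposition 4** (One node makes progress)**.** *Consider a zero-field ferromagnetic Ising model satisfying (A1) and (A3). For every $W$, we have $J_{uv}(W)\ge s_{uv}$. If $J_{uv}(W)\ge s_{uv}+2\epsilon$, then some $w\notin W\cup\{u,v\}$ satisfies $J_{uv}(W\cup\{w\})\le J_{uv}(W)-4\kappa$.*

> **Algorithm 2.** Greedy estimation for ferromagnets.
>
> **Input:** the data, $\alpha$, $\kappa$ and $m=\lceil\kappa^{-1}\log(2/\delta)\rceil+1$.
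>
> For each pair $u,v$, start with $W=\emptyset$. While $|W|<m$ and some $w$ has $\widehat J_{uv}(W\cup\{w\})\le\widehat J_{uv}(W)-2\kappa$, add such a $w$ to $W$.
>
> **Output:** the pairs whose final value $\widehat J_{uv}(W)$ exceeds $\alpha/2$.

**Theorem 4** (Guarantee for Algorithm 2)**.** *Take $\epsilon=\min\{1,\alpha/13\}$. There are $C,\xi>0$, depending only on $\alpha,\beta,\gamma,\delta$, such that the following holds for every zero-field ferromagnet satisfying (A1) and (A3). Given any $\xi$-corruption of $n\ge C\log(p/\zeta)$ samples, Algorithm 2 returns $E$ with probability at least $1-\zeta$, in time $O(np^3)$.*

*Proof.* Apply Proposition 2 with this $m$ and accuracy $\kappa$. Initially,
$$
\widehat J_{uv}(\emptyset)\le\operatorname{artanh}(1-\delta)+\kappa\le\tfrac12\log(2/\delta)+\kappa .
$$
The estimate is nonnegative and each step lowers it by at least $2\kappa$. Hence the loop ends with $|W|<m$.

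At that point, no single node lowers the true value $J_{uv}(W)$ by $4\kappa$. Proposition 4 gives $|\widehat J_{uv}(W)-s_{uv}|\le2\epsilon+\kappa<\alpha/2$. Each pair requires at most $m$ scans of the nodes. ∎

## 4. Examples and Lower Bounds

### 4.1. Graph Families

Let $\mathcal G$ be a nonempty family of graphs closed under relabeling, subgraphs and disjoint unions. Write $\langle\cdot\rangle_{G,\beta}$ for the zero-field ferromagnet with coupling $\beta$ on every edge of $G$. The *locking threshold* of the family is
$$
\beta^*(\mathcal G)=\sup\Big\{\beta\ge0:\ \sup_{G\in\mathcal G}\ \max_{u\ne v}\ \langle\sigma_u\sigma_v\rangle_{G,\beta}<1\Big\}.
$$

**Theorem 5** (The learnability threshold)**.**

*(a) Let $0<\alpha\le\beta<\beta^*(\mathcal G)$ and $\delta>0$. The models on graphs in $\mathcal G$ that satisfy (A1) and (A2) can be recovered with high probability from $O(\log p)$ samples in polynomial time. A positive constant corruption rate is tolerated.*

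*(b) Let $\beta>\beta^*(\mathcal G)$ and let $C$ be any constant. Every estimator using at most $C\log p$ samples has worst-case success probability tending to zero. This holds even for uncorrupted samples from zero-field ferromagnets on graphs in $\mathcal G$ whose couplings are known to equal $\beta$.*

The threshold can be bounded by counting paths. Let $Z_{uv}(t)=\sum_\Gamma t^{|\Gamma|}$, where the sum is over simple paths from $u$ to $v$ and $|\Gamma|$ is the number of edges.

**Proposition 5** (A path criterion)**.** *Suppose that $\tanh\beta'<t\le1$ and $Z_{uv}(t)\le K$. Then $\langle\sigma_u\sigma_v\rangle_{G,\beta'}\le1-\delta$ for some $\delta=\delta(K,t,\beta')>0$.*

Thus, if any two nodes are joined by at most $C\lambda^\ell$ paths of each length $\ell$, with $\lambda\ge1$, then part (a) applies whenever $\lambda\tanh\beta<1$.

### 4.2. Power-Law Graphs

Fix $\tau>2$ and $c>0$, and let $w_i=c(p/i)^{1/(\tau-1)}$ and $\ell_p=\sum_iw_i$. The Chung–Lu graph contains each edge $ij$ independently with probability $\min\{1,w_iw_j/\ell_p\}$. We then permute the node labels uniformly at random. Let
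$$
\nu=\lim_{p\to\infty}\frac{\sum_iw_i^2}{\ell_p}=
\begin{cases}c(\tau-2)/(\tau-3),&\tau>3,\\ \infty,&\tau\le3.\end{cases}
$$
The ferromagnetic critical point is given by $\nu\tanh\beta=1$ (Dorogovtsev et al., 2002). With high probability, the $\sqrt p$ heaviest nodes span an edge and all have degree $\Omega(p^{1/(2\tau-2)})$. The critical degree is therefore polynomial in $p$.

**Theorem 6** (Power-law graphs)**.**

*(a) Suppose that $\nu\tanh\beta<1$. With probability tending to one over the graph, every model on it that satisfies (A1) and (A2) also satisfies (A3), for constants independent of $p$. Algorithm 1 then recovers it from $O(\log p)$ samples.*

*(b) Suppose that $\nu\tanh\beta>1$, and put $a=\min\{1/2,1/(\tau-1)\}$. There is $c'>0$ such that every estimator given at most $\exp(c'p^a)$ samples from the zero-field ferromagnet with coupling $\beta$ fails with probability at least $1/2-o(1)$.*

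### 4.3. The Role of the Margin

The margin $\gamma>0$ cannot be dropped from Theorems 2–4.

**Proposition 6** (Failure at $\gamma=0$)**.** *Take $\alpha=1/2$, $\beta=1$, $\delta=1/10$ and $\gamma=0$. For every $k$ and $\xi\in(0,1)$, there are arbitrarily large pairs of zero-field ferromagnets that satisfy (A1)–(A3), have graphs differing in one edge $uv$, and have the following properties.*

*(a) In the model without that edge, $J_{uv}(W)\ge1/2$ for all $|W|\le k$.*

*(b) For every $n\ge6\xi^{-1}\log(3p)$, no estimator recovers both graphs with probability greater than $2/3$ from $\xi$-corrupted data.*

We do not determine the sample complexity of the class (A1)–(A3) at $\gamma=0$ for uncorrupted data. Accordingly, Theorems 5 and 6 make no claim at the threshold itself.

## Appendix A. Comparison with the Ferromagnet

For ferromagnetic Ising models, the next lemma is the inequality of Ding et al. (2023). Abdelghani et al. (2026) and Ho (2026) extend it to further classes of ferromagnets. We need it for arbitrary pair potentials, so we give a full proof. The double induction and the mixture (4) are those of Ding et al. The oscillation of a function is its maximum minus its minimum.

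**Lemma 1.** *Let $\mu,\mu'$ be models of the form (1) with the same edge potentials, of strengths $s$. Suppose that the difference of their node potentials at each $i$ has oscillation at most $4h_i$. Then their marginals at any node $o$ satisfy*
$$
d_{\rm TV}(\mu_o,\mu'_o)\le\langle\sigma_o\rangle_{s,h}.
$$

*Proof.* We use lexicographic induction on $(|V|,|\operatorname{supp}h|)$. If $h=0$, then $\mu=\mu'$. Otherwise choose $v$ with $h_v>0$, and let $h^0$ be $h$ with this coordinate set to zero. Write $\operatorname{sig}(t)=1/(1+e^{-t})$, and define
$$
m_0=\langle\sigma_o\rangle_{s,h^0},\qquad m_1=\langle\sigma_o\mid\sigma_v=1\rangle_{s,h},\qquad \tanh r=\langle\sigma_v\rangle_{s,h^0}.
$$
The FKG inequality gives $m_0\le m_1$. Since $e^{h_v\sigma_v}=e^{-h_v}+(e^{h_v}-e^{-h_v})\mathbf 1\{\sigma_v=1\}$,
$$
\langle\sigma_o\rangle_{s,h}=(1-\lambda^*)m_0+\lambda^*m_1,\qquad
\lambda^*=(1-e^{-2h_v})\operatorname{sig}(2r+2h_v). \tag{4}
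$$

For probability vectors $x,y$ on $\mathcal X$, let $D(x,y)$ be the total variation distance between
$$
\sum_ax_a\,\mu(X_o\in\cdot\mid X_v=a)\qquad\text{and}\qquad\sum_ay_a\,\mu'(X_o\in\cdot\mid X_v=a).
$$
This function is continuous and jointly convex. We must bound $D(\mu_v,\mu'_v)$ by the right side of (4). The induction hypothesis gives two facts.

*(i) If $x$ and $y$ are point masses, then $D(x,y)\le m_1$.* This is trivial when $o=v$. Otherwise, conditioning on $X_v$ leaves two models on $V\setminus\{v\}$. Their node potentials at $i$ differ by a function of oscillation at most $4(h_i+s_{iv})$, so the hypothesis applies.

For the second fact, let $\mu''$ be $\mu'$ with its node potential at $v$ replaced by that of $\mu$. Let $R=\mu_v/\mu''_v$.

*(ii) If $x\propto Ry$, then $D(x,y)\le m_0$ and $d_{\rm TV}(x,y)\le\tanh r$.* Every strictly positive pair of this form arises as the pair of marginals at $v$ after adding a common node potential at $v$ to $\mu$ and $\mu''$. Apply the hypothesis with $h^0$, at $o$ and at $v$. The remaining pairs follow by continuity.

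*Reduction to two symbols.* Let $Q=\mu_v/\mu'_v$. Then $\log Q-\log R$ has oscillation at most $4h_v$. The vector $\mu'_v$ lies in the polytope of probability vectors $y$ with $\sum_aQ_ay_a=1$. The extreme points of this polytope have at most two nonzero coordinates. By convexity, it suffices to bound $D(Qy,y)$ for such $y$. Point masses are covered by (ii).

Suppose then that the support is $\{a,b\}$, with $Q_a\ge Q_b$. Identify a vector on this support with its mass at $a$, and set
$$
4\psi=\log(Q_a/Q_b)\ge0,\qquad4\rho=\log(R_a/R_b),\qquad\rho_+=\max\{\rho,0\}.
$$
We have $\psi\le\rho+h_v$. Our point $(x,y)\in(0,1)^2$ has odds ratio
$$
\frac{x(1-y)}{(1-x)y}=e^{4\psi}.
$$
Applying (ii) at the point $(\operatorname{sig}(2\rho),\operatorname{sig}(-2\rho))$ gives $|\rho|\le r$.

By (ii), $D\le m_0$ at $(0,0)$, at $(1,1)$, and on the curve with odds ratio $e^{4\rho}$. By convexity, $D\le m_0$ wherever the odds ratio lies in $[1,e^{4\rho_+}]$. This settles the case $\psi\le\rho_+$.

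*The case $\psi>\rho_+$.* Write $(x,y)=\lambda(1,0)+(1-\lambda)(x',y')$. The odds ratio of $(x',y')$ is
$$
\frac{(x-\lambda)(1-y-\lambda)}{(1-x)y}.
$$
Choose $\lambda\in(0,\min\{x,1-y\})$ so that it equals $e^{4\rho_+}$. Then $D(x,y)\le(1-\lambda)m_0+\lambda m_1$, and it remains to show that $\lambda\le\lambda^*$.

Put $z=\sqrt{x(1-y)}>\lambda$. Since $x+1-y\ge2z$,
$$
e^{-4h_v}\le e^{4\rho_+-4\psi}=\frac{(x-\lambda)(1-y-\lambda)}{z^2}\le\Big(1-\frac\lambda z\Big)^2 .
$$
Hence $\lambda\le(1-e^{-2h_v})z$. By Cauchy–Schwarz,
$$
z(1+e^{-2\psi})=\sqrt{x(1-y)}+\sqrt{(1-x)y}\le1 .
$$
So $z\le\operatorname{sig}(2\psi)\le\operatorname{sig}(2r+2h_v)$, which gives $\lambda\le\lambda^*$. ∎

**Lemma 2.** *In any model (1), let $U\neq\emptyset$ and $w\notin U$. For all symbols $a,a'$ and all configurations $x_U,x'_U$,*
$$
\frac14\log\frac{\mathbb P(X_w=a\mid x_U)\,\mathbb P(X_w=a'\mid x'_U)}{\mathbb P(X_w=a'\mid x_U)\,\mathbb P(X_w=a\mid x'_U)}
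\le\operatorname{artanh}\langle\sigma_w\mid\sigma_U=\mathbf 1\rangle_s. \tag{5}
$$

*Proof.* Let $\psi$ be the left side; we may assume $\psi>0$. The two conditional models on $V\setminus U$ satisfy Lemma 1 with $h_i=\sum_{j\in U}s_{ij}$. They still do after a common node potential is added at $w$.

Let that potential tend to $-\infty$ outside $\{a,a'\}$. Choose its other values so that the two probabilities of $a$ tend to $\operatorname{sig}(2\psi)$ and $\operatorname{sig}(-2\psi)$. The total variation distance tends to $\tanh\psi$, and Lemma 1 gives (5). ∎

**Proof of Proposition 1.** Let $U\ne\emptyset$ and $w\notin U$. By (A3), (F1), (F2) and the FKG inequality, $\phi_s(w\not\leftrightarrow U)\ge\delta^{|U|}$. On this event, the random signs in (F1) give $\sigma_U=\mathbf 1$ and $\sigma_w=-1$ with probability at least $2^{-|U|-1}$. The event $\sigma_U=\mathbf 1$ has probability at most $1/2$, so
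$$
\Pr(\sigma_w=-1\mid\sigma_U=\mathbf 1)\ge(\delta/2)^{|U|}. \tag{6}
$$
Thus the right side $H$ of (5) satisfies $e^{-2H}\ge(\delta/2)^{|U|}$.

Given $x_U$ and $x'_U$, choose $a'$ with $\mathbb P(X_w=a'\mid x_U)\ge\mathbb P(X_w=a'\mid x'_U)$. Then (5), with $a$ and $a'$ exchanged, gives
$$
\mathbb P(X_w=a\mid x_U)\ge e^{-4H}\,\mathbb P(X_w=a\mid x'_U).
$$
Average over $x'_U$ and use (A2) to obtain $\mathbb P(X_w=a\mid x_U)\ge(\delta/2)^{2|U|+1}$. This also holds for $U=\emptyset$. The chain rule finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Put $\eta=\tanh\epsilon$ and $E_0=E\setminus\{uv\}$. For $T\subseteq E_0$ and $t\in[1,1+\gamma]$, let $\phi_{t,T}$ be the random-cluster measure on $E_0\setminus T$ with strengths $ts$. Let $A=\{u\leftrightarrow v\}$ and $f_T(t)=\phi_{t,T}(A)$.

**Step 1: some $T$ with $|T|\le k$ has $f_T(1)\le\eta$.**

Suppose not. By (F2) and the hypothesis on $u,v$, we have $\eta<f_T(t)\le1-\delta$ for all $|T|\le k$ and all $t$. Hence
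$$
g_T(t)=\log\frac{f_T(t)}{1-f_T(t)}
$$
lies in the open interval $(\log\eta,\log(1/\delta))$, whose length is $\Lambda$. The function
$$
\Psi(t)=\min_{|T|\le k}\Big\{g_T(t)+\frac{\Lambda|T|}{k}\Big\}
$$
lies in the same interval, because $\min_Tg_T\le\Psi\le g_\emptyset$.

Fix $t$ and a minimizer $T$. A set of size $k$ does worse than the empty set, so $|T|<k$. For every $e\in E_0\setminus T$, minimality therefore gives $g_T(t)-g_{T\cup\{e\}}(t)\le\Lambda/k$. The logistic function is increasing and $1/4$-Lipschitz, so by (F2),
$$
\phi_{t,T}(\omega_e=1)\,I(e)=f_T(t)-f_{T\cup\{e\}}(t)\le\frac{\Lambda}{4k}.
$$
By (F3), it follows that $I(e)\le\Lambda/(4k\tanh\alpha)$. Also by (F3), $\operatorname{Var}(\omega_e)\ge b_0$.

Differentiating the random-cluster weights gives
$$
f_T'(t)=\sum_{e\in E_0\setminus T}\frac{2s_e}{1-e^{-2ts_e}}\operatorname{Cov}(\mathbf 1_A,\omega_e).
$$
Each covariance is nonnegative, and each coefficient is at least $1/t\ge1/2$. Theorem 1 and (3) now yield
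$$
g_T'(t)\ge\frac{c_0b_0}{2}\log\frac{2k\tanh\alpha}{\Lambda}>\frac\Lambda\gamma .
$$

The function $\Psi$ is a minimum of finitely many smooth functions. It is therefore Lipschitz, and its right derivative at $t$ equals $g'_T(t)$ for some minimizer $T$. Integrating gives $\Psi(1+\gamma)-\Psi(1)>\Lambda$, a contradiction.

**Step 2: from edges to a separator.**

Take $T$ from Step 1. Every edge of $T$ has an endpoint outside $\{u,v\}$. Choose one such endpoint for each edge, and let $S$ be the resulting set.

Let $W\supseteq S$. Condition on $X_W=x_W$, remove the factor $e^{\theta_{uv}}$, and renormalize. The result is a model $\mathbb Q$ of the form (1), whose edges form a subset of $E_0\setminus T$ and keep their original strengths. Up to an additive constant,
$$
\log\mathbb P(X_u=\cdot\,,X_v=\cdot\mid x_W)-\theta_{uv}=\log\mathbb Q(X_u=\cdot\,,X_v=\cdot).
$$
Apply Lemma 2 to $\mathbb Q$, with $U=\{v\}$ and $w=u$. In a zero-field ferromagnet, $\langle\sigma_u\mid\sigma_v=1\rangle=\langle\sigma_u\sigma_v\rangle$. By (F1) and (F2), the seminorm of the displayed function is at most $\operatorname{artanh}f_T(1)\le\epsilon$. ∎

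## Appendix C. Proof of Proposition 4

Write $J=J_{uv}$. Conditioned on $X_W=\mathbf 1$, the model without the edge $uv$ is a ferromagnet with fields. By FKG, its log odds ratio at $u,v$ is nonnegative. Restoring the edge adds $4s_{uv}$. Thus $J(W)$ is one quarter of the conditional log odds ratio, and $J(W)\ge s_{uv}$.

For $w\notin W\cup\{u,v\}$ and signs $i,j$, let
$$
z_{ij}=\mathbb P(X_w=1\mid X_u=i,\ X_v=j,\ X_W=\mathbf 1).
$$
These numbers increase in $i$ and $j$. By FKG, spin-flip symmetry and (6), they are all at least $\varrho$. Define
$$
A_W(w)=z_{+-}-z_{--},\qquad B_W(w)=z_{-+}-z_{--},
$$
$$
\Delta_W(w)=J(W)-J(W\cup\{w\})=\frac14\log\frac{z_{+-}z_{-+}}{z_{++}z_{--}} .
$$

**Step 1: $z_{++}+z_{--}\le z_{+-}+z_{-+}$.**

We use the four-copy argument of Ellis & Monroe (1975). Let $x^1,\dots,x^4$ be independent samples on $V\setminus(W\cup\{u,v\})$, conditioned on $X_W=\mathbf 1$ and on $(X_u,X_v)=++,+-,-+,--$ respectively. At each site, make the orthogonal change of variables
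$$
a=\tfrac12(x^1+x^2-x^3-x^4),\qquad b=\tfrac12(x^1-x^2+x^3-x^4),
$$
$$
c=\tfrac12(x^1+x^2+x^3+x^4),\qquad d=\tfrac12(-x^1+x^2+x^3-x^4).
$$
The joint log-weight becomes
$$
\sum_{ij}s_{ij}(a_ia_j+b_ib_j+c_ic_j+d_id_j)+2\sum_i\Big(s_{iu}a_i+s_{iv}b_i+c_i\sum_{j\in W}s_{ij}\Big),
$$
a polynomial with nonnegative coefficients.

The sixteen possible values of $(a,b,c,d)$ are the eight vectors $\pm2e_l$ and the subgroup of $\{-1,1\}^4$ on which $abcd=1$. Every monomial has a nonnegative sum over each of these two sets. Expanding the exponential gives $\mathbb E\,d_w\ge0$, which is the claim.

**Step 2: bounds on the decrement.**

Abbreviate $A=A_W(w)$ and $B=B_W(w)$. Step 1 gives
$$
z_{+-}z_{-+}=z_{--}(z_{--}+A+B)+AB\ge z_{--}z_{++}+AB .
$$
Hence $4\Delta_W(w)\ge1-e^{-4\Delta_W(w)}\ge AB$. On the other hand, $z_{++}\ge\max\{z_{+-},z_{-+}\}$ gives $e^{4\Delta_W(w)}\le1+\min\{A,B\}/\varrho$. Therefore
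$$
AB\le4\Delta_W(w)\le\min\{A,B\}/\varrho . \tag{7}
$$

**Step 3: removing a conditioned node.**

Let $y\notin W\cup\{u,v,w\}$. Write $\mu_{ij}$ for the conditional law that defines $z_{ij}$. By FKG, $\mu_{+-}(X_w=1\mid X_y=t)$ increases in $t$, and $\mu_{+-}(X_y=1)\ge\mu_{--}(X_y=1)$. So
$$
A_W(w)\ge\sum_{t=\pm1}\mu_{--}(X_y=t)\big[\mu_{+-}(X_w=1\mid X_y=t)-\mu_{--}(X_w=1\mid X_y=t)\big].
$$
Both brackets are nonnegative. Keeping only $t=1$, and arguing in the same way for $B$, we get
$$
A_W(w)\ge\varrho A_{W\cup\{y\}}(w),\qquad B_W(w)\ge\varrho B_{W\cup\{y\}}(w). \tag{8}
$$

**Step 4: progress.**

Suppose that $J(W)\ge s_{uv}+2\epsilon$. The set $S$ of Theorem 2 satisfies $J(W\cup S)\le s_{uv}+\epsilon$. Add the nodes of $S\setminus W$ one at a time. For some node $w$, and the set $W'$ of at most $k-1$ nodes added before it, $\Delta_{W\cup W'}(w)\ge\epsilon/k$.

By (7), both $A_{W\cup W'}(w)$ and $B_{W\cup W'}(w)$ are at least $4\varrho\epsilon/k$. By (8), both $A_W(w)$ and $B_W(w)$ are at least $4\varrho^k\epsilon/k$. A second use of (7) gives $\Delta_W(w)\ge4\kappa$. ∎

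## Appendix D. Proofs for Section 4

### D.1. Proof of Theorem 5

For (a), choose $\gamma\in(0,1]$ with $(1+\gamma)\beta<\beta^*$. By (F1) and (F2), condition (A3) holds uniformly over the family, after decreasing $\delta$ if necessary. Apply Theorem 3.

For (b), we may assume $C\ge1$. Since $\beta>\beta^*$, there are graphs $H\in\mathcal G$ with nodes $u,v$ for which $\mathbb P(X_u\ne X_v)$ is arbitrarily small.

We may assume that exchanging $u$ and $v$ is not an automorphism of $H$. Indeed, suppose it is. Then $u$ and $v$ have a common neighbor $w$, since otherwise their disagreement probability would be at least $1/(1+e^{2\beta})$. Deleting $uw$ breaks the symmetry and multiplies that probability by at most $e^{2\beta}$.

Fix such an $H$ with disagreement probability at most $1/(4C)$. Let $H'\ne H$ be obtained by exchanging $u$ and $v$. The two ferromagnets give equal probability to every configuration with $x_u=x_v$.

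Form $G$ from $\lfloor p/|V(H)|\rfloor$ disjoint blocks, each independently and uniformly equal to $H$ or $H'$, together with isolated nodes. Call a block *silent* if its copies of $u$ and $v$ agree in every sample. Blocks are silent independently, each with probability at least $(1-1/(4C))^n\ge p^{-1/2}$. The number $N$ of silent blocks therefore tends to infinity in probability.

Given the data, the types of the silent blocks are independent and uniform. The probability of success is thus at most $\mathbb E\,2^{-N}\to0$. ∎

### D.2. Proof of Proposition 5

Let $t'=\tanh\beta'$, and choose $R$ with $K(t'/t)^R\le1/2$. At most $Kt^{-R}$ paths from $u$ to $v$ have length at most $R$. Choose one edge from each. By (F3), all the chosen edges are closed with probability at least $\exp(-2\beta'Kt^{-R})$.

After they are deleted, $Z_{uv}(t')\le1/2$. Fisher's (1967) bound states that $\langle\sigma_u\sigma_v\rangle_{G,\beta'}\le Z_{uv}(\tanh\beta')$ on every finite graph. By (F1) and (F2), we may take $\delta=\frac12\exp(-2\beta'Kt^{-R})$. ∎

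### D.3. Proof of Theorem 6(a)

Here $\tau>3$. Choose $\gamma\in(0,1]$ and $t<1$ with $\tanh((1+\gamma)\beta)<t<1/\nu$. By Proposition 5 and (F2), it suffices to show that $\max_{u\neq v}Z_{uv}(t)$ is at most a constant with high probability.

Let $\nu_p=\sum_iw_i^2/\ell_p$ and $\chi=1-2/(\tau-1)>0$. The expected number of paths of length $l$ between two given nodes is at most $w_1^2\nu_p^{\,l-1}/\ell_p$. Hence, for large $p$,
$$
\mathbb E\,Z_{uv}(t)\le C_1p^{-\chi}. \tag{9}
$$
For $R=\lceil C_2\log p\rceil$ with $C_2$ large, the total weight of all paths longer than $R$ has expectation $o(1)$. It is therefore at most one with high probability. Call the other paths *short*.

Fix $u,v$ and put $r=2^{\lceil3/\chi\rceil}$. Let $Y$ be the sum of $\prod_it^{|\Gamma_i|}$ over ordered $r$-tuples of distinct short paths from $u$ to $v$ in $G$. Each path has weight at most one. So if the short paths have total weight at least $r$, then $Y\ge1$.

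The union $H$ of such a tuple is built from its first path by adding some number $j$ of *ears*. An ear is a path with distinct old endpoints whose edges and interior nodes are new. The cycle space of $H$ has dimension $j$, so $H$ contains at most $2^j$ paths from $u$ to $v$. Consequently $j\ge3/\chi$, and at most $2^{jr}$ tuples have union $H$. Each of them has weight at most $t^{|E(H)|}$.

There are at most $r^2(R+1)^2$ choices for the endpoints of each ear. The ears are edge-disjoint, so their probabilities multiply. Using the sum behind (9) once for the first path and once for each ear,
$$
\mathbb E\,Y\le C_1p^{-\chi}\sum_{j\ge3/\chi}\big(2^rr^2(R+1)^2C_1p^{-\chi}\big)^j=o(p^{-2}).
$$
Markov's inequality and a union bound give $\max_{u\neq v}Z_{uv}(t)\le r+1$ with high probability. ∎

### D.4. Proof of Theorem 6(b)

We use the labels before the random permutation. Let $t=\tanh\beta$, and obtain $G_t$ by keeping each edge of $G$ independently with probability $t$. By (F3), the random-cluster measure dominates this percolation. So by (F1),
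$$
\mathbb E_G\,\mathbb P(X_1\ne X_2)\le\Pr(1\not\leftrightarrow2\text{ in }G_t).
$$
We show that the right side is $e^{-\Omega(p^a)}$.

Choose $\eta>0$ so small that $B=\{i:i>\eta p\}$ satisfies $t\sum_{i\in B}w_i^2/\ell_p\ge1+4\eta$ for large $p$. The weights in $B$ lie between two positive constants, and $\ell_p=\Theta(p)$. By the Chernoff bound, except with probability $e^{-\Omega(p^a)}$, we can choose disjoint sets of $\Theta(p^a)$ neighbors of $1$ and of $2$ in $G_t$, all in $B$. Mark both sets as used.

Explore from the first set by generations, through unused nodes of $B$, marking nodes as they are reached. Suppose that the current generation has total weight $y\le p^{3/4}$ and that $O(p^{3/4})$ nodes are used. Each unused $j\in B$ joins the next generation independently, with probability $(1-o(1))tyw_j/\ell_p$.

The weight of the next generation is thus a sum of independent bounded variables, with mean between $(1+3\eta)y$ and $C_3y$. It lies in $[(1+\eta)y,2C_3y]$ except with probability $e^{-\Omega(y)}$. Stop when the weight first exceeds $p^{3/4}$. Then explore from the second set in the same way.

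Because the generations grow geometrically, only $O(p^{3/4})$ nodes are used, and the total failure probability is $e^{-\Omega(p^a)}$. No pair between the two final generations has been examined. The probability that none of these pairs is an edge of $G_t$ is at most $\exp(-tp^{3/2}/\ell_p)=e^{-\Omega(\sqrt p)}$. This proves the bound.

For small $c'$, it follows that $X_1=X_2$ in all the samples with high probability. Also, with high probability some node of $B$ is adjacent to exactly one of $1$ and $2$. On these two events, exchanging the random labels of $1$ and $2$ changes the labeled graph and preserves the likelihood of the data. The two labelings are equally likely, so the probability of success is at most $1/2+o(1)$. ∎

### D.5. Proof of Proposition 6

Join $u$ and $v$ by $M=2^\ell$ internally disjoint paths of length $\ell$, where $\ell$ is large. In the first model, every coupling equals $\operatorname{artanh}t$ with $t=1/2$. Summing over the interior nodes gives
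$$
J_{uv}(\emptyset)=M\operatorname{artanh}(2^{-\ell})=:J\in[1,1.1].
$$
In the second model, add the edge $uv$ with coupling $1/2$. Give the path edges coupling $\operatorname{artanh}t'$, where $M\operatorname{artanh}(t'^{\,\ell})=J-1/2$. Then $0<t-t'=O(1/\ell)$, and $(X_u,X_v)$ has the same law in both models.

Conditions (A1) and (A2) hold for large $\ell$. The correlation of $u$ and $v$ is at most $\tanh1.1<0.9$. Every other pair contains a node of degree two, which takes each value with probability at least $1/10$ given all other nodes. So (A3) holds with $\gamma=0$.

(a) A path that meets $W$ contributes nothing to $J_{uv}(W)$, and every other path contributes $\operatorname{artanh}(2^{-\ell})$. Hence $J_{uv}(W)\ge1-k/M\ge1/2$.

(b) Couple the two models so that they agree at $u$ and $v$. Given these values, the paths are independent Markov chains. In the first model, the transition from the value $x$ to the value $y$ at interior position $i$ has probability proportional to
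$$
(1+txy)(1+t^{\ell-i}yX_v).
$$
Changing $x$ changes this law by at most $1/2$ in total variation. Replacing $t$ by $t'$ changes it by $O(1/\ell)$, uniformly in $i$. Under the step-by-step optimal coupling, the disagreement probabilities satisfy $d_0=0$ and $d_i\le d_{i-1}/2+O(1/\ell)$. For large $\ell$, every coordinate therefore disagrees with probability at most $\xi/2$.

Couple $n$ samples independently in this way. Some variable has more than $\xi n$ disagreements with probability at most $pe^{-\xi n/6}\le1/3$. Outside this event, an adversary can replace the data from the first model by the coupled data from the second. An estimator that succeeds on the second model with probability greater than $2/3$ then fails on the first with probability greater than $1/3$. ∎
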